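\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\renewcommand\Re{{\operatorname{Re}}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Hole radii for the Kac polynomials via Harnack's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Kac polynomial
$$\sum_{k=0}^{n}\xi_k z^k,$$
or one of its derivatives of fixed order, where the $\xi_k$ are independent with mean $0$ and variance $1$. Assuming bounded $(2+\ep_0)$-moments, H.~H.~Nguyen and O.~Nguyen proved that the distance from any given point of the unit circle to the nearest root is typically of order $1/n$.

We give a short proof that uses only Harnack's inequality and the one-dimensional central limit theorem. It evaluates the polynomial at three points, requires no limiting random function, and is uniform over the circle. The moment assumption can be weakened to uniform integrability of the $|\xi_k|^2$.
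\end{abstract}

\maketitle

\section{Introduction}

How close a polynomial with coefficients in $\{-1,0,1\}$ can come to having a root at a prescribed point depends on the arithmetic of that point, as Borwein and Pinner \cite{BP} showed. This note concerns the same question for a typical polynomial. The model is the Kac polynomial $\sum_{k=0}^n\xi_kz^k$, whose coefficients are independent with mean $0$ and variance $1$. For $\zeta$ on the unit circle $S^1$, the \emph{hole radius} at $\zeta$ is the distance from $\zeta$ to the nearest root.

For real iid coefficients, Michelen \cite{M} proved a conjecture of Shepp and Vanderbei \cite{SV} that there is typically a real root within $O(1/n)$ of $1$. The distance from the roots to the circle as a whole is much smaller. It is of order $1/n^2$, by Michelen and Sahasrabudhe \cite{MS} for Gaussian coefficients and by Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ} for more general ones.

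H.~H.~Nguyen and O.~Nguyen \cite{NN} found the order of the hole radius at every point of $S^1$, for derivatives as well. To state their result, fix an integer $\rho\ge0$ and put
\begin{equation}\label{eq:model}
f_{\rho,n}(z)=\sum_{k=0}^n a_{k,\rho,n}\,\xi_kz^k,\qquad a_{k,\rho,n}=(1+o(1))\,k(k-1)\cdots(k-\rho+1).
\end{equation}
Here the $a_{k,\rho,n}$ are deterministic real numbers, the $o(1)$ tends to $0$ uniformly in $0\le k\le n$ as $n\to\infty$, and an empty product is $1$. When the $o(1)$ is absent, $f_{\rho,n}$ is $z^\rho$ times the $\rho$-th derivative of the Kac polynomial. Write $N_f(S)$ for the number of roots of $f$ in $S$, and $B(z,r)$ for the open disk with center $z$ and radius $r$.

\begin{theorem}[{\cite[Theorem 1.2]{NN}}]\label{thm:NN}
Suppose that the $\xi_k$ are independent and real, with mean $0$, variance $1$ and $\sup_k\E|\xi_k|^{2+\ep_0}<\infty$ for some $\ep_0>0$. Given $\ep>0$, there are $c,C>0$ such that for every $\zeta\in S^1$ and all large $n$,
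$$\P\big(N_{f_{\rho,n}}(B(\zeta,C/n))>0\big)\ge1-\ep
\quad\text{and}\quad
\P\big(N_{f_{\rho,n}}(B(\zeta,c/n))=0\big)\ge1-\ep .$$
\end{theorem}

The proof in \cite{NN} treats $\zeta=\pm1$ by sign changes, following \cite{M}. At other points it bounds the variance of the number of zeros of a limiting Gaussian function through the two-point Kac--Rice formula. It then returns to $f_{\rho,n}$ using moment estimates and the universality theorems of \cite{DNV}.

The passage to the Gaussian limit has since become much easier. For iid coefficients of finite variance and fixed $\zeta$, short proofs that the rescaled roots converge were given by Michelen and Yakir \cite{MY} for $\rho=0$, and by Kabluchko, Khoruzhenko and Marynych \cite[Theorem 3.1]{KKM} for regularly varying weights. The shortest route to Theorem \ref{thm:NN} that we can draw from the literature is to adapt their argument. One identifies the limiting covariances, which differ at $\pm1$, proves tightness and finite-dimensional convergence, and applies Hurwitz's theorem. One must then still show that the limiting function almost surely has a zero.

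We replace all of these steps by a deterministic inequality between values of the polynomial. The argument gives the following form of the theorem.

\begin{theorem}\label{thm:main}
Let $\rho\ge0$ be an integer and let $f_{\rho,n}$ be as in \eqref{eq:model}. Suppose that the $\xi_k$ are independent, real or complex, with $\E\xi_k=0$, $\E|\xi_k|^2=1$ and
\begin{equation}\label{eq:UI}
\lim_{T\to\infty}\ \sup_k\ \E\big[|\xi_k|^2\mathbf 1_{|\xi_k|>T}\big]=0.
\end{equation}
There is a constant $K$, depending only on $\rho$, such that for all $C,c>0$,
\begin{align}
&\text{[Upper bound]}&&\limsup_{n\to\infty}\ \sup_{\zeta\in S^1}\ \P\big(N_{f_{\rho,n}}(B(\zeta,C/n))=0\big)\le Ke^{-C/512},\label{eq:upper}\\
&\text{[Lower bound]}&&\limsup_{n\to\infty}\ \sup_{\zeta\in S^1}\ \P\big(N_{f_{\rho,n}}(B(\zeta,c/n))>0\big)\le K\sqrt c.\label{eq:lower}
\end{align}
\end{theorem}

The expectation in \eqref{eq:UI} is at most $T^{-\ep_0}\E|\xi_k|^{2+\ep_0}$. So Theorem \ref{thm:NN} follows on choosing $C$ and $c$ to make both right-hand sides smaller than $\ep$, and the threshold for $n$ does not depend on $\zeta$. Condition \eqref{eq:UI} also holds for all iid coefficients of finite variance.

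We have not optimized the two rates. Unlike the works above, our proof gives no limit law for the roots, and it does not show that the root found near $\pm1$ is real. For Gaussian analytic functions, exponential bounds on the hole probability are well known; see Sodin \cite{S}.

\section{Proof sketch and ingredients}\label{sec:sketch}

Let $g_n$ be the polynomial viewed at scale $1/n$ around $\zeta$, with the positive real axis pointing out of the unit disk. It has exponential growth, with a random constant of bounded mean.

An entire function $g$ of exponential type with no zeros has the form $e^{a+bz}$, and so satisfies $g(r)g(-r)=g(0)^2$. Harnack's inequality shows that an upper bound of this kind survives when $g$ is only known to have no zeros in a disk of radius much larger than $r$. The random polynomial violates that bound. Typically $g_n(r)$ is exponentially large in $r$, while $g_n(-r)$ is only polynomially small. This forces a root and gives the upper bound. For the lower bound, we note that $g_n(0)$ is rarely small and that $g_n$ changes little on a small disk.

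Several of these ideas are borrowed. The rescaling is that of \cite{NN}, and our growth estimate is a variant of \cite[Claim 4]{MY}. Sodin and Tsirelson \cite[Section 3]{ST} bound hole probabilities by using the Poisson kernel to combine pointwise lower bounds with an upper bound on the maximum modulus, and Lemma \ref{lm:three} is in that spirit. Writing $g(z)g(-z)$ as a function of $z^2$ is the classical root-squaring device of Dandelin and Graeffe.

We quote two textbook results.

\smallskip
\noindent\emph{Harnack's inequality} \cite[Chapter 6]{A}. If $u\ge0$ is harmonic in $B(0,L)$, then $u(w)\ge\frac{L-|w|}{L+|w|}\,u(0)$ for $|w|<L$.

\smallskip
\noindent\emph{Lindeberg's theorem} \cite[Theorem 3.4.10]{D}. For each $n$, let $Y_{n,0},\dots,Y_{n,n}$ be independent real random variables with mean $0$ whose variances sum to $1$. If $\sum_k\E[Y_{n,k}^2\mathbf 1_{|Y_{n,k}|>\eta}]\to0$ for every $\eta>0$, then $\sum_kY_{n,k}$ converges in distribution to a standard Gaussian.

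\medskip
{\bf Notations.} From now on $\zeta=\zeta_n\in S^1$ is an arbitrary deterministic sequence. It is enough to prove \eqref{eq:upper} and \eqref{eq:lower} without the supremum for each such sequence, since $\zeta_n$ can be chosen to come within $1/n$ of the supremum. Limits are taken as $n\to\infty$ with all other parameters fixed. Every point counts as a root of the zero polynomial.

\section{Proof of Theorem \ref{thm:main}: upper bound}

\subsection{The setup}
Put $b_k=n^{-\rho-1/2}a_{k,\rho,n}$ and
$$g_n(z)=n^{-\rho-1/2}f_{\rho,n}\Big(\zeta+\frac{\zeta z}{n}\Big)=\sum_{k=0}^n b_k\zeta^k\Big(1+\frac zn\Big)^k\xi_k.$$
Roots of $f_{\rho,n}$ in $B(\zeta,R/n)$ correspond to roots of $g_n$ in $B(0,R)$.

For fixed real $x$, write $g_n(x)=\sum_kv_k\xi_k$ with $v_k=b_k\zeta^k(1+x/n)^k$. By \eqref{eq:model}, we have $\sqrt n\,|v_k|=(k/n)^\rho e^{xk/n}+o(1)$ uniformly in $0\le k\le n$. Hence
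\begin{equation}\label{eq:weights}
\max_k|v_k|\to0,\qquad \sum_{k=0}^n|v_k|^2\to\sigma(x)^2,\qquad\text{where }\ \sigma(x)=\Big(\int_0^1s^{2\rho}e^{2xs}\,ds\Big)^{1/2}.
\end{equation}

We use three lemmas. The first is deterministic.

\begin{lemma}[Three points]\label{lm:three}
Let $g$ be an entire function with $|g(z)|\le Xe^{2|z|}$ for all $z$. If $g$ has no zero in $B(0,R)$, then
$$|g(r)g(-r)|\le X^2e^{8r^2/R}\qquad\text{for }0\le r<R.$$
\end{lemma}

\begin{lemma}[Growth]\label{lm:growth}
Let $X_n=\sum_{m=0}^n2^{-m}|g_n^{(m)}(0)|$. For all complex $z$,
$$|g_n(z)|\le X_ne^{2|z|}\qquad\text{and}\qquad|g_n(z)-g_n(0)|\le X_n(e^{2|z|}-1).$$
Moreover, $\limsup_n\P(X_n>1/t)\le2t$ for every $t>0$.
\end{lemma}

\begin{lemma}[Small values]\label{lm:small}
For every real $x$ and every $t>0$,
$$\limsup_n\ \P\big(|g_n(x)|\le t\sigma(x)\big)\le2t.$$
\end{lemma}

\subsection{Upper bound on the hole radius}
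We first deduce \eqref{eq:upper} from the lemmas. Set
$$r=\frac C{32},\qquad\kappa=\int_0^{1/4}s^{2\rho}\,ds,\qquad t=\kappa^{-1/4}e^{-r/16}.$$
Restricting the integral in \eqref{eq:weights} to $[3/4,1]$ gives $\sigma(r)^2\ge\kappa e^{3r/2}$. Restricting it to $[0,1/4]$ gives $\sigma(-r)^2\ge\kappa e^{-r/2}$. Thus $\sigma(r)\sigma(-r)\ge\kappa e^{r/2}$.

Suppose that
\begin{equation}\label{eq:good}
X_n\le1/t,\qquad|g_n(r)|>t\sigma(r),\qquad|g_n(-r)|>t\sigma(-r).
\end{equation}
Then
$$|g_n(r)g_n(-r)|>t^2\kappa e^{r/2}=t^{-2}e^{r/4}\ge X_n^2e^{8r^2/C}.$$
Since $|g_n(z)|\le X_ne^{2|z|}$, Lemma \ref{lm:three} with $R=C$ shows that $g_n$ has a zero in $B(0,C)$. By Lemmas \ref{lm:growth} and \ref{lm:small}, each of the three conditions in \eqref{eq:good} fails with probability at most $2t+o(1)$. Therefore
$$\limsup_n\ \P\big(N_{g_n}(B(0,C))=0\big)\le6t=6\kappa^{-1/4}e^{-C/512},$$
which is \eqref{eq:upper}.\qed

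\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lm:three}]
The function $g(z)g(-z)$ is even, so it equals $G(z^2)$ for an entire function $G$. In $B(0,R^2)$ this function has no zero and satisfies $|G|\le X^2e^{4R}$. Also $|G(0)|\le X^2$. Hence
$$u=\log\frac{X^2e^{4R}}{|G|}$$
is harmonic and nonnegative in $B(0,R^2)$, with $u(0)\ge4R$. By Harnack's inequality,
$$u(r^2)\ge\frac{R^2-r^2}{R^2+r^2}\cdot4R\ge4R-\frac{8r^2}R.$$
This says that $|G(r^2)|\le X^2e^{8r^2/R}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:growth}]
Since $|g_n^{(m)}(0)|\le2^mX_n$, both inequalities follow from Taylor's formula. Next,
$$g_n^{(m)}(0)=\sum_{k=m}^n\frac{k(k-1)\cdots(k-m+1)}{n^m}\,b_k\zeta^k\xi_k,$$
and each fraction lies in $[0,1]$. So $\E|g_n^{(m)}(0)|^2\le\sum_kb_k^2$ for every $m$. By Cauchy--Schwarz and \eqref{eq:weights} with $x=0$,
$$\E X_n\le2\Big(\sum_kb_k^2\Big)^{1/2}\to2\sigma(0)\le2.$$
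Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:small}]
The variances of the real and imaginary parts of $g_n(x)$ add up to $\sum_k|v_k|^2$. So for each $n$ we can choose $\omega\in\{1,i\}$ such that $\Re(\omega g_n(x))$ has variance $\tau_n^2\ge\frac12\sum_k|v_k|^2$. By \eqref{eq:weights}, $\tau_n\ge\sigma(x)/2$ for large $n$, and $\delta_n=\max_k|v_k|/\tau_n\to0$.

The variables $Y_{n,k}=\Re(\omega v_k\xi_k)/\tau_n$ are independent and centered, and their variances sum to $1$. Since $|Y_{n,k}|\le|v_k||\xi_k|/\tau_n\le\delta_n|\xi_k|$, condition \eqref{eq:UI} gives, for every $\eta>0$,
$$\sum_k\E\big[Y_{n,k}^2\mathbf 1_{|Y_{n,k}|>\eta}\big]\le2\sup_k\E\big[|\xi_k|^2\mathbf 1_{|\xi_k|>\eta/\delta_n}\big]\to0.$$
By Lindeberg's theorem, $\sum_kY_{n,k}$ converges in distribution to a standard Gaussian $Z$. For large $n$, the event $|g_n(x)|\le t\sigma(x)$ implies $|\sum_kY_{n,k}|\le2t$. The probability of the latter event tends to $\P(|Z|\le2t)\le4t/\sqrt{2\pi}\le2t$.
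\end{proof}

\section{Proof of Theorem \ref{thm:main}: lower bound}

Let $0<c\le1/2$. If $g_n$ has a zero in $B(0,c)$, then Lemma \ref{lm:growth} gives
$$|g_n(0)|\le X_n(e^{2c}-1)\le4cX_n.$$
So either $X_n>1/\sqrt c$ or $|g_n(0)|\le4\sqrt c$. Since $\sigma(0)=(2\rho+1)^{-1/2}$, Lemmas \ref{lm:growth} and \ref{lm:small} yield
$$\limsup_n\ \P\big(N_{g_n}(B(0,c))>0\big)\le2\sqrt c+8\sqrt{(2\rho+1)c}\le10\sqrt{(2\rho+1)c}.$$
For $c>1/2$ the last expression exceeds $1$, so it is a valid bound for all $c>0$. This proves \eqref{eq:lower}, and Theorem \ref{thm:main} holds with $K=\max\{6\kappa^{-1/4},\,10\sqrt{2\rho+1}\}$.\qed

\end{document}
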